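\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\newcommand{\M}{\mathbb{M}}
\newcommand{\Sfree}{S_{\text{free}}}
\newcommand{\Sgoal}{S_{\text{goal}}}
\newcommand{\err}{\operatorname{err}}

\title{Analysis of Greedy Pruning in Sampling-based Optimal Motion Planning for Lipschitz Continuous and Forward-Stable Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planners that sample the control space can be accelerated by greedy pruning, in which a new node deletes the more expensive nodes within a shrinking radius. Repeated deletions may carry the last useful node of a region far away, and existing optimality proofs prevent this by tying nodes to fixed witnesses, cells or layers. We show that greedy pruning needs no such device. We assume a bounded free space, a nonnegative Lipschitz running cost, random controls and durations, and node selection that is uniform up to a constant factor. Then, for \emph{every} nonincreasing radius schedule that tends to zero, the planner is almost surely asymptotically optimal among trajectories with positive clearance. This holds for Lipschitz dynamics among arbitrary obstacles, without controllability. It also holds for dynamics whose flow is Lipschitz only forward in time, such as dry friction and first-order contact, provided that there are no obstacles or that the collision test uses a small random margin. With a radius $j^{-\alpha}$ at iteration $j$, where $0<\alpha<1/n$ and $n$ is the state dimension, the excess cost over any such trajectory of bounded variation decays polynomially. Without pruning it can decay logarithmically. With RRT-style node selection, optimality holds for very slow schedules but can fail for fast ones, even for a Lipschitz system.
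\end{abstract}

\section{Introduction}

A robot whose dynamics are available only through a simulator can still plan. It grows a tree by picking a node, applying a random control for a random time, and adding the resulting state. Papadopoulos, Kurniawati and Patrikalakis \cite{PKP}, and independently Li, Littlefield and Bekris \cite{LLB}, showed that this procedure is asymptotically optimal for Lipschitz systems when the node is picked uniformly. Its cost gap after $N$ iterations, however, can be of order $1/\ln N$ or worse.

The planners proposed in \cite{PKP} have one more ingredient, which we call \emph{greedy pruning}. A new node is discarded if a cheaper node lies within a radius $R$. Otherwise it is inserted and deletes its more expensive neighbors. The radius shrinks as the run proceeds. This rule is used in the experiments of \cite{PKP} but is left out of the analysis. Its authors describe the convergence rate under pruning as very difficult to obtain, ask whether optimality survives without Lipschitz continuity, and expect RRT-style node selection to enjoy the same guarantees as uniform selection.

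The difficulty is \emph{erosion}. A node that is about to lead to a good solution may be replaced by a cheaper node at distance $R$. That node may be replaced in turn, and so on. Each node waits about $R^{-n}$ iterations for its next expansion, while $1/R$ replacements are enough to move it a unit distance. The danger is greatest under friction or contact, where whole regions of the state space are sent to the same place and replacements there are very frequent.

We prove that erosion is nevertheless slow. The results below assume a bounded free space, a nonnegative Lipschitz running cost, and uniformly random controls and durations. Optimality is measured against trajectories with positive clearance. The first three results assume that node selection is uniform up to a constant factor.
\begin{itemize}
\item For Lipschitz dynamics among arbitrary obstacles, greedy pruning is asymptotically optimal for every nonincreasing schedule $R_j\to0$ (Theorem~\ref{th:opt}). The schedule may be arbitrarily slow, arbitrarily fast, or chosen during the run. No controllability is needed.
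\item The same holds for systems whose flow is Lipschitz only forward in time, even if the vector field is discontinuous and paths merge. If such a problem has obstacles, we require a small random margin in the collision test. The key fact is that, in the time it takes to expand each node once on average, pruning loses at most $R^{1-o(1)}$ in position and cost (Theorem~\ref{th:erosion}).
\item In both cases, every schedule $R_j\asymp j^{-\alpha}$ with $0<\alpha<1/n$ gives a polynomial convergence rate against reference controls of bounded variation, with a stretched-exponential failure probability (Theorem~\ref{th:rate}).
\item With RRT-style selection the schedule matters (Theorem~\ref{th:voronoi}). Very slow schedules are asymptotically optimal. Very fast ones fail on a Lipschitz system, and each $R_j\asymp j^{-\alpha}$ with $\alpha>1/n$ fails on some forward-stable system.
\end{itemize}

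Section (2) reviews earlier work and Section (3) sets up the problem. Section (4) describes the planner and its complexity. Section (5), the core of the paper, contains the analysis. Section (6) gives examples, and Section (7) discusses what remains open.

\section{Related Work}

Tree planners that use only forward propagation go back to EST \cite{HLM} and RRT \cite{LK}. Karaman and Frazzoli \cite{KF} began the study of asymptotic optimality with planners that need a steering function. Without one, optimality was first obtained for the unpruned uniform tree \cite{PKP,LLB}. Hauser and Zhou \cite{HZ} and Kleinbort et al.\ \cite{K20} obtained it by running RRT in the state--cost space, which does not use neighborhood pruning. These results assume Lipschitz dynamics, as does the completeness proof for RRT in \cite{K19}, which also asks whether that assumption can be relaxed.

Greedy pruning appears in Sparse-RRT \cite{LLB13} and in \cite{PKP}. Li et al.\ \cite{LLB} report that guarantees for Sparse-RRT could not be established, and that this led them to SST and SST$^*$. In SST each active node represents a fixed witness point, so its replacements cannot leave the neighborhood of that point. Their analysis assumes Lipschitz dynamics and an accessibility condition, and SST$^*$ shrinks its radii on a prescribed timetable. Wang and Sanfelice \cite{WS} carry the witness method over to hybrid systems.

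Other planners with pruning also exclude erosion by design. GLC \cite{PF}, Kino-PAX$^+$ \cite{PHL} and the planner of \cite{MFb} compare nodes inside fixed cells. Deshpande and How \cite{DH} prune a breadth-first tree layer by layer and obtain finite-sample bounds for differentially flat systems. Moncton and Frew \cite{MFa} point out that a pruned tree need not contain any path close to the optimal one, and show that near-optimality can hold regardless. Our proof likewise follows the reference trajectory with nodes of arbitrary ancestry.

A rule like greedy pruning is also used for the archives of quality-diversity optimization. Cully and Demiris \cite{CD} note that it can wear away the border of an archive, and we borrow the word erosion from that setting.

The tracking argument in Section (5.2) is a version of the standard one in \cite{PKP,LLB,K19}. What is new is the bound on erosion in Section (5.1). To our knowledge it gives the first optimality theorem and the first convergence rate for greedy pruning.

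\section{Problem Definition}

The state space is a closed set $S\subset\mathbb{R}^n$, and the control space $U\subset\mathbb{R}^m$ is a compact box with nonempty interior. We write $|\cdot|$ for the Euclidean norm. As in \cite{PKP}, a \emph{trajectory} is a measurable control function $\phi:[0,T]\to U$. A time-invariant system assigns to each $x\in S$ and each $\phi$ a unique \emph{path} $\gamma(t;x,\phi)\in S$. Restarting from an intermediate state with the remaining control reproduces the rest of the path.

We are given a bounded set $\Sfree\subset S$, a goal $\Sgoal\subset\Sfree$, and a start $x_0\in\Sfree\setminus\Sgoal$. All sets are Borel. The \emph{obstacles} are the states of $S\setminus\Sfree$. Walls that the robot may touch belong to the dynamics and are not obstacles.

\begin{Definition}
The system is \emph{forward stable} if paths have speed at most some $V$ while in $\Sfree$, and for every $T$ there is a constant $C_T$ such that, for all states and trajectories,
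\begin{equation}
|\gamma(t;x,\phi)-\gamma(t;x',\phi')|\le C_T\Big(|x-x'|+\int_0^t|\phi-\phi'|\Big),\qquad t\le T.
\label{e:forward}
\end{equation}
It is \emph{Lipschitz} if its paths solve $\dot\gamma=f(\gamma,\phi)$, where $f$ is $L$-Lipschitz on $S\times U$ for some $L$.
\end{Definition}

By Gr\"onwall's inequality, a Lipschitz system is forward stable and also satisfies the backward estimate
\begin{equation}
|x-x'|\le e^{Lt}\,|\gamma(t;x,\phi)-\gamma(t;x',\phi)|.
\label{e:backward}
\end{equation}
Systems with friction or contact can satisfy Equation (\ref{e:forward}) and violate Equation (\ref{e:backward}); see Section (6).

A trajectory is \emph{admissible} if its path from $x_0$ stays in $\Sfree$ and ends in $\Sgoal$. Its cost is
\[
D(\phi)=\int_0^T g(\gamma(t;x_0,\phi),\phi(t))\,dt,
\]
where $g\ge0$ is Lipschitz on $S\times U$. It has \emph{clearance} $\delta$ if its path stays at distance at least $\delta$ from the obstacles and ends at distance at least $\delta$ from $S\setminus\Sgoal$. Let $D^*$ be the infimum of $D(\phi)$ over admissible trajectories with positive clearance. We assume that one exists.

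Let $D_j$ be the least cost of a solution found in the first $j$ iterations, or $+\infty$ if there is none. A planner is \emph{asymptotically optimal} if $\lim_j D_j\le D^*$ almost surely. Under the usual assumption that the clearance requirement does not change the infimum, this says that $D_j$ converges to the optimal cost.

\section{Planners that Sample the Control Space and Prune Greedily}

\subsection{Algorithm Description}

A node is a pair $v=(x_v,c_v)$ consisting of a state and the cost of the tree path that reaches it. The set of \emph{active} nodes at the start of iteration $j$ is $\M_j$. Only active nodes are selected or compared. A deleted node remains as an inactive vertex of the tree, so its descendants and the best solution are not lost.

Algorithm~\ref{a:main} uses the pruning rule described in Section 4.1 of \cite{PKP}. We resolve ties in favor of the older node, treat the nodes of the best solution like all others, and do not filter nodes by the cost of that solution. For $\omega=(u,\Delta)$ we write $\Phi_\omega(v)$ for the state and accumulated cost obtained from $v$ by applying the constant control $u$ for time $\Delta$.

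\begin{algorithm}[!ht]
\caption{Planner with greedy pruning}
\label{a:main}
\begin{algorithmic}[1]
\STATE $\M_0\leftarrow\{(x_0,0)\}$
\FOR{$j=0,1,2,\dots$}
\STATE Select $v\in\M_j$ with probability $p_j(v)$
\STATE Sample $\omega=(u,\Delta)$ uniformly from $U\times[0,\tau]$ and set $z\leftarrow\Phi_\omega(v)$
\STATE $\M_{j+1}\leftarrow\M_j$
\IF{the edge from $v$ to $z$ passes the collision test}
\IF{no $w\in\M_j$ has $|x_w-x_z|\le R_j$ and $c_w\le c_z$}
\STATE $\M_{j+1}\leftarrow\{w\in\M_j:|x_w-x_z|>R_j\}\cup\{z\}$
\STATE Add the edge to the tree, and record a solution if $x_z\in\Sgoal$
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The maximal duration $\tau>0$ is fixed. The radii $R_j>0$ are nonincreasing and tend to zero. Except in Section (5.4), we assume that for some constant $W\ge1$,
\begin{equation}
\frac{1}{W|\M_j|}\le p_j(v)\le\frac{W}{|\M_j|}\qquad\text{for all }v\in\M_j .
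\label{e:select}
\end{equation}
Uniform selection is the case $W=1$. Both $R_j$ and $p_j$ may depend on the history before iteration $j$.

We consider two collision tests. The \emph{exact test} accepts an edge if it lies in $\Sfree$. The \emph{margin test} has an arbitrarily small parameter $\kappa>0$. It draws $\xi$ uniformly from $[0,1]$ and accepts an edge if its distance to the obstacles exceeds $\kappa\,\xi^{1/(n+1)}$. If there are no obstacles, both tests accept every edge.

\subsection{Complexity}

By induction on $j$, the states of $\M_j$ are more than $R_j$ apart. Comparing volumes, a ball of radius $\rho\ge R_j$ contains at most $(3\rho/R_j)^n$ of them. Hence, once $R_j\le1$,
\begin{equation}
|\M_j|\le\min\{\,j+1,\ CR_j^{-n}\,\}.
\label{e:size}
\end{equation}
An iteration makes one propagation, one collision test, and one range query that returns at most $3^n$ nodes.

\section{Analysis}

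Sections (5.1)--(5.3) apply in each of the following two settings.
\begin{itemize}
\item[(A)] The system is Lipschitz and the planner uses the exact test.
\item[(B)] The system is forward stable and the planner uses the margin test. This includes forward-stable problems without obstacles under the exact test.
\end{itemize}
The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the problem, on $\tau,W,\kappa$, and on quantities fixed in the statement at hand.

Here is the plan. In setting (A), Equation (\ref{e:backward}) implies that few nodes can send a child into a small ball, so replacements are rare. In setting (B) replacements can be very frequent. However, the parents that cause them also keep refilling the region. A region can therefore be emptied only if the neighborhoods of those parents are emptied too. If this happens quickly, the parents must far outnumber the nodes they displaced. Repeating the argument a bounded number of times produces more nodes than the free space can hold. Once erosion is under control, we follow a reference trajectory step by step.

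\subsection{Erosion}

\begin{Definition}
For state--cost pairs $v$ and $w$, let
\[
d(v,w)=\max\{|x_v-x_w|,\ c_w-c_v\},\qquad B(v,\rho)=\{w:d(v,w)\le\rho\}.
\]
The \emph{clock} advances by $\theta_j=1/|\M_j|$ in iteration $j$. We write $\theta(a,b)=\sum_{j=a}^{b-1}\theta_j$.
\end{Definition}

The function $d$ is not symmetric, but it satisfies $d(v,z)\le d(v,w)+d(w,z)$. It is small when $w$ is almost as useful as $v$. A node that stays active is selected about once per unit of clock. Since $|\M_j|\le j+1$, the clock tends to infinity.

We call the candidate $z$ of iteration $j$ an \emph{arrival} if it passes the collision test, whether or not it is then inserted. Three facts are immediate from Algorithm~\ref{a:main}.
\begin{itemize}
\item[(F1)] If $z$ arrives in iteration $j$, then $\M_{j+1}$ meets $B(z,R_j)$.
\item[(F2)] If $v$ is deleted in iteration $j$, then the arrival of that iteration lies in $\M_{j+1}\cap B(v,R_j)$. We call it the \emph{successor} of $v$.
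\item[(F3)] The root is never deleted.
\end{itemize}
Let $P(w,A)$ be the probability that an expansion of $w$ produces an arrival in the set $A$. Given the past, iteration $j$ produces an arrival in $A$ with probability
\[
\lambda_j(A)=\sum_{w\in\M_j}p_j(w)P(w,A).
\]

\begin{Lemma}
\label{l:kernel}
In setting (B) there is a constant $\Lambda$ such that, whenever $d(w,w')\le\ell$,
\[
P(w,B(v,\rho))\le 2^{n+1}P(w',B(v,\rho+\Lambda\ell))+C\ell^{n+1}\qquad\text{for all }v\text{ and }\rho .
\]
\end{Lemma}
\begin{proof}
Expand $w$ and $w'$ with the same $\omega$. By Equation (\ref{e:forward}) and the Lipschitz continuity of $g$, there is a constant $\Lambda$ such that the two edges stay within $\Lambda\ell$ of each other and $d(\Phi_\omega(w),\Phi_\omega(w'))\le\Lambda\ell$. Thus $\Phi_\omega(w)\in B(v,\rho)$ implies $\Phi_\omega(w')\in B(v,\rho+\Lambda\ell)$.

An edge at distance $y\in[0,\infty]$ from the obstacles is accepted with probability $F(y)=\min\{1,y/\kappa\}^{n+1}$. Let $y$ and $y'$ be these distances for the edges from $w$ and $w'$. If $y\ge2\Lambda\ell$, then $y'\ge y/2$ and $F(y)\le2^{n+1}F(y')$. Otherwise $F(y)\le(2\Lambda\ell/\kappa)^{n+1}$. Averaging over $\omega$ gives the claim.
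\end{proof}

Fix $\zeta\in(0,1/2)$ and put
\[
k=\lfloor 2n/\zeta\rfloor+1,\qquad \beta=\frac{\zeta}{2n(n+3)^k}.
\]
Let $R>0$ be small, and let $j_0$ be a finite stopping time with $R_{j_0}\le R$. For $r\in\{R,R/2,R/4,\dots\}$, the \emph{epoch} $r$ consists of the iterations $j\ge j_0$ with $r/2<R_j\le r$. These iterations are consecutive. The \emph{initial part} of the epoch consists of its first $\lfloor r^{-n-2}\rfloor$ iterations, or all of them if there are fewer. When discussing epoch $r$ we write $H=\lfloor r^{-\beta}\rfloor$.

Let $\mathcal N(A;a,b)$ be the number of arrivals in $A$ during the iterations $[a,b)$, and let $\mu(A;a,b)=\sum_{j=a}^{b-1}\lambda_j(A)$. We define $\mathcal E_r$ to be the event that
\begin{equation}
\mathcal N(A;a',b)\le2\mu(A;a',b)+H
\quad\text{and}\quad
\mu(A;a',b)\le2\mathcal N(A;a',b)+2H
\label{e:conc}
\end{equation}
for all $a\le a'<b$ with $[a,b)$ in the initial part of epoch $r$, and for all sets $A=B(v,lr)$ with $v\in\M_a$ and integer $1\le l\le1/r$. A martingale estimate, given in Appendix (A), shows that for small $R$,
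\begin{equation}
\Pr(\mathcal E_r\text{ holds for every }r)\ge1-\exp(-R^{-\beta/2}).
\label{e:good}
\end{equation}
The rest of the erosion argument is deterministic.

\begin{Definition}
A \emph{window} is an interval $[j_1,j_2)$ in the initial part of epoch $r$ with $\theta(j_1,j_2)\le r^\zeta$. Given a window and an iteration $j$ in it, a node $v\in\M_j$ is \emph{$X$-lost} if $\M_b\cap B(v,Xr)=\emptyset$ for some $b\in(j,j_2]$. We write $\mathcal L_j(X)$ for the set of these nodes.
\end{Definition}

The next lemma says that a large loss must be caused, in part, by parents that suffer a smaller loss.

\begin{Lemma}
\label{l:parents}
Consider setting (B). Suppose that $r$ is sufficiently small and $\mathcal E_r$ holds, and fix a window $[j_1,j_2)$. Let $Y\ge H$ be an integer with $X=Y^{n+3}\le r^{-\zeta/(2n)}$. If $v\in\mathcal L_a(X)$ for some $a$ in the window, then
\begin{equation}
\sum_{j=j_1}^{j_2-1}\ \sum_{w\in\mathcal L_j(Y)}p_j(w)\,P(w,B(v,Xr))\ge1 .
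\label{e:parents}
\end{equation}
\end{Lemma}
\begin{proof}
Suppose that the sum is less than 1. Choose $b\in(a,j_2]$ with $\M_b\cap B(v,Xr)=\emptyset$. Put $Z=Y^{n+2}$ and consider the nested sets
\[
B_i=B(v,iZr),\qquad i=0,1,\dots,Y,
\]
the largest of which is $B(v,Xr)$. Let $a_i$ be the last $j\in[a,b)$ for which $\M_j$ meets $B_i$. It exists because $v\in\M_a\cap B_0$. Put $\sigma_i=\theta(a_i,b)$.

The numbers $\sigma_i$ are nonincreasing in $i$, and they lie in $[cr^n,1]$ by Equation (\ref{e:size}). They can therefore halve only $O(\ln(1/r))$ times, whereas $Y\ge\lfloor r^{-\beta}\rfloor$. So for small $r$ there is an $i\le Y-3$ with
\begin{equation}
\sigma_{i+3}\ge\sigma_i/2.
\label{e:half}
\end{equation}

\emph{Step 1: arrivals are unlikely at the end.} By (F1), an arrival in $B_{i+2}$ at an iteration $j\in[a_{i+3},b)$ would leave a node of $\M_{j+1}$ in $B_{i+3}$. This contradicts the definition of $a_{i+3}$ or the choice of $b$. So there is no such arrival, and Equation (\ref{e:conc}) gives
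\begin{equation}
\mu(B_{i+2};a_{i+3},b)\le2H.
\label{e:late}
\end{equation}

\emph{Step 2: they were likely earlier.} Take a node of $\M_{a_i}\cap B_i$ and follow its chain of successors. Each replacement increases $d(v,\cdot)$ by at most $r$, and at time $b$ the chain is outside $B_{i+1}$. Hence it has at least $Z$ successors, and the first $Z$ are arrivals in $B_{i+1}$. By Equation (\ref{e:conc}),
\[
\mu(B_{i+1};a_i,b)\ge(Z-H)/2 .
\]
The iterations from $a_{i+3}$ on contribute at most $2H$ to this quantity, by Equation (\ref{e:late}). The $Y$-lost parents contribute less than 1, by assumption. Since $Z\ge H^3$, what remains satisfies
\[
\sum_{j=a_i}^{a_{i+3}-1}\ \sum_{w\in\M_j\setminus\mathcal L_j(Y)}p_j(w)P(w,B_{i+1})\ge Z/4 .
\]
Here $p_j(w)\le W\theta_j$, and these $\theta_j$ sum to at most $\sigma_i$. So some $j\in[a_i,a_{i+3})$ has
\begin{equation}
\sum_{w\in\M_j\setminus\mathcal L_j(Y)}P(w,B_{i+1})\ge\frac{Z}{4W\sigma_i}.
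\label{e:early}
\end{equation}

\emph{Step 3: the parents have substitutes.} Fix this $j$, and let $j'\in[a_{i+3},b)$. Each $w$ in Equation (\ref{e:early}) is not $Y$-lost, so we can assign to it a node $w'\in\M_{j'}$ with $d(w,w')\le Yr$. The states of $\M_j$ are more than $r/2$ apart, so each $w'$ is assigned to at most $CY^n$ nodes. For small $r$ we have $\Lambda Y\le Z$, and Lemma~\ref{l:kernel} yields
\[
\frac{Z}{4W\sigma_i}\le CY^n\sum_{w'\in\M_{j'}}P(w',B_{i+2})+Cr^{-n}(Yr)^{n+1}.
\]
The last term is at most $CrX\le C\sqrt r$, which is less than half of the left side. Since $p_{j'}(w')\ge\theta_{j'}/W$ and $Z=Y^{n+2}$, we obtain
\[
\lambda_{j'}(B_{i+2})\ge c\,\theta_{j'}\,Y^2/\sigma_i .
\]
Summing over $j'\in[a_{i+3},b)$ and using Equation (\ref{e:half}) gives $\mu(B_{i+2};a_{i+3},b)\ge cY^2/2\ge cH^2/2$. For small $r$ this contradicts Equation (\ref{e:late}).
\end{proof}

\begin{Lemma}
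\label{l:window}
Consider setting (A) or (B). If $r$ is sufficiently small and $\mathcal E_r$ holds, then no node is $r^{-\zeta/2}$-lost in any window of epoch $r$.
\end{Lemma}
\begin{proof}
Fix a window. Put $X_l=H^{(n+3)^l}$ for $l=0,\dots,k$. By the choice of $\beta$ we have $X_k\le r^{-\zeta/(2n)}$, so it suffices to show that no node is $X_k$-lost.

\emph{Setting (A).} Suppose that $v\in\mathcal L_a(X_k)$, and put $A=B(v,X_kr)$. For fixed $\omega$, Equation (\ref{e:backward}) shows that the states of the nodes $w$ with $\Phi_\omega(w)\in A$ form a set of diameter at most $2e^{L\tau}X_kr$. There are therefore at most $CX_k^n$ such nodes in $\M_j$, and $\lambda_j(A)\le CX_k^n\theta_j$. Hence $\mu(A;a,j_2)\le Cr^{\zeta/2}$, and Equation (\ref{e:conc}) allows at most $H+1$ arrivals in $A$ during $[a,j_2)$. But the successors of $v$ account for at least $X_k>H+1$ of them, a contradiction.

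\emph{Setting (B).} Partition $\mathbb{R}^n$ into cubes of diameter $r/2$. At each iteration of the window, a cube contains at most one active state. Let $G(X)$ be the number of cubes that contain the state of an $X$-lost node at some iteration of the window.

Let $1\le l\le k$. Choose one $X_l$-lost node $v$ from each of the $G(X_l)$ cubes. A state--cost pair belongs to at most $CX_l^n$ of the sets $B(v,X_lr)$. Summing Equation (\ref{e:parents}) with $Y=X_{l-1}$ over the chosen nodes gives
\[
G(X_l)\le CX_l^n\sum_{j=j_1}^{j_2-1}\ \sum_{w\in\mathcal L_j(X_{l-1})}p_j(w)
\le CX_l^n\,W\,\theta(j_1,j_2)\,G(X_{l-1})
\le Cr^{\zeta/2}G(X_{l-1}).
\]
Since $\Sfree$ is bounded, $G(X_0)\le Cr^{-n}$. Hence $G(X_k)\le Cr^{k\zeta/2-n}$. The exponent is positive, so for small $r$ the integer $G(X_k)$ is zero.
\end{proof}

Joining windows together, we obtain the bound on erosion.

\begin{thm}
\label{th:erosion}
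Consider setting (A) or (B), with selection satisfying Equation (\ref{e:select}). For every $\eta\in(0,1)$ there are $\beta_*,R_*>0$ with the following property. Let $R\le R_*$, and let $j_0$ be a finite stopping time with $R_{j_0}\le R$. Then, with probability at least $1-\exp(-R^{-\beta_*})$,
\[
\min_{w\in\M_b}d(v,w)\le\big(1+\theta(a,b)\big)R^{1-\eta}
\]
for all $j_0\le a\le b$ with $\theta(j_0,b)\le1/R$ and all $v\in\M_a$.
\end{thm}
\begin{proof}
Take $\zeta=\eta/2$ and $\beta_*=\beta/2$, and work on the event of Equation (\ref{e:good}). Each iteration of epoch $r$ advances the clock by at least $cr^n$. So $[j_0,b)$ contains at most $Cr^{-n}/R\le r^{-n-2}$ iterations of that epoch, and they lie in its initial part.

Put $s=\theta(a,b)$ and consider the portion of $[a,b)$ in epoch $r$. Repeatedly cut off its shortest initial run whose clock length exceeds $r^\zeta$. This gives at most $sr^{-\zeta}$ runs and a remainder. Each run is a possibly empty window followed by one iteration, and the remainder is a possibly empty window.

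By Lemma~\ref{l:window}, a node that is active at the start of a window has a substitute within $d$-distance $r^{1-\zeta/2}$ at its end. By (F2), a single iteration costs at most $r$. By the triangle inequality, the whole portion costs at most $2(1+s)r^{1-3\zeta/2}$. Summing over $r=R,R/2,\dots$ gives $C(1+s)R^{1-3\eta/4}$, which is at most $(1+s)R^{1-\eta}$ for small $R$.
\end{proof}

\subsection{Optimality}

We now follow a reference trajectory in steps of duration about $h$. The clock time this takes depends on $h$ but not on the radius. The erosion that occurs meanwhile is therefore negligible once the radius is small.

\begin{Lemma}
\label{l:track}
Consider setting (A) or (B). Fix $\eta\in(0,1)$ and an admissible trajectory $\phi:[0,T]\to U$ of bounded variation with clearance $\delta>0$. Let $h$ be sufficiently small, let $R^{1-\eta}\le h^{m+3}$, and let $j_0$ be a finite stopping time with $R_{j_0}\le R$. Then, with probability at least $1-e^{-2T/h}-\exp(-R^{-\beta_*})$,
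\[
D_j\le D(\phi)+Ch\qquad\text{for every }j\text{ with }\theta(j_0,j)\ge Ch^{-(m+2)}.
\]
\end{Lemma}
\begin{proof}
Let $\gamma^*$ be the path of $\phi$ from $x_0$. For a state--cost pair $v$ and a time $t\in[0,T]$, let $\gamma_{v,t}$ be the path that starts from $x_v$ at time $t$ and is then driven by $\phi$, ignoring obstacles. Define
\[
\err(v,t)=\max\Big\{\sup_{t'\in[t,T]}|\gamma_{v,t}(t')-\gamma^*(t')|,\ \ c_v+\int_t^Tg(\gamma_{v,t},\phi)-D(\phi)\Big\}.
\]
Equation (\ref{e:forward}) and the Lipschitz continuity of $g$ give, for $t+\Delta\le T$,
\begin{align}
\err(w,t)&\le\err(v,t)+C\,d(v,w),\label{e:swap}\\
\err(\Phi_{(u,\Delta)}(v),t+\Delta)&\le\err(v,t)+C\int_t^{t+\Delta}|u-\phi|.\label{e:step}
\end{align}
The right side of Equation (\ref{e:step}) also bounds the distance from the new edge to $\gamma^*$.

We maintain a reference time $t_j$, starting from $t_{j_0}=0$. Let $v_j$ be the oldest node minimizing $\err(\cdot,t_j)$ over $\M_j$, and let $E_j$ be the minimum. By (F3), $E_{j_0}=0$. Call iteration $j$ a \emph{success} if
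\[
v_j\text{ is selected},\qquad \Delta\in[h/2,h],\qquad |u-\phi(t_j)|\le h,
\]
and, under the margin test, the margin drawn is less than $\delta/2$. After a success with $t_j\le T-h$ we set $t_{j+1}=t_j+\Delta$. In all other cases $t_{j+1}=t_j$. Tracking is \emph{complete} when $t_j>T-h$, which takes at most $K=\lceil2T/h\rceil$ successes.

\emph{Time.} Let $I_j$ indicate a success. Given the past, it has mean at least $q\theta_j$, where $q=ch^{m+1}$. Therefore $\exp\sum_{i=j_0}^{j-1}(q\theta_i/2-I_i)$ is a nonnegative supermartingale. Stop it when the clock, counted from $j_0$, first reaches $s=4K/q$. By Markov's inequality, the probability of fewer than $K$ successes by then is at most $e^{K-qs/2}=e^{-K}$. The elapsed clock is at most $s+1\le Ch^{-(m+2)}$, which is less than $1/R$ for small $h$.

\emph{Error.} Assume that there are $K$ successes by then and that the conclusion of Theorem~\ref{th:erosion} holds. Over an interval $[a,b)$ without successes, Equation (\ref{e:swap}) gives
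\[
E_b\le E_a+C(1+\theta(a,b))R^{1-\eta}.
\]
At a success before completion whose edge passes the test, Equations (\ref{e:swap}) and (\ref{e:step}) and (F1) give
\begin{equation}
E_{j+1}\le E_j+Ch\big(\Delta+\operatorname{Var}(\phi;[t_j,t_j+\Delta])\big)+CR .
\label{e:success}
\end{equation}
Up to completion, all these increments add up to at most
\[
Ch\,(T+\operatorname{Var}\phi)+C(2K+s+1)R^{1-\eta}\le C'h .
\]
Take $h$ so small that $(C'+V)h<\delta/2$. By induction, the edge of every success before completion stays within $\delta/2$ of $\gamma^*$ and so passes the test. At completion there is an active node $w$ with $|x_w-\gamma^*(T)|\le(C'+V)h<\delta$. Since $g\ge0$, it has $c_w\le D(\phi)+C'h$. This node lies in the goal and was recorded when it was inserted.
\end{proof}

\begin{thm}
\label{th:opt}
Consider a problem as in Section (3). Suppose that either the system is Lipschitz and the exact test is used, or the system is forward stable and the margin test is used. Then Algorithm~\ref{a:main} is asymptotically optimal for every selection rule satisfying Equation (\ref{e:select}) and every nonincreasing, possibly history-dependent, schedule $R_j\to0$.
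\end{thm}
\begin{proof}
Let $\epsilon>0$, and choose an admissible trajectory with positive clearance and cost below $D^*+\epsilon$. Step functions with values in $U$ are dense in $L^1$ among trajectories. By Equation (\ref{e:forward}), some step function $\phi$ is therefore admissible, has positive clearance, and has cost below $D^*+2\epsilon$.

Apply Lemma~\ref{l:track} with $\eta=1/2$, $R=h^{2(m+3)}$, and $j_0$ the first iteration with $R_j\le R$. The clock tends to infinity, so $\lim_jD_j\le D(\phi)+Ch$ with a probability that tends to 1 as $h\to0$. Hence $\lim_jD_j\le D^*+3\epsilon$ almost surely. Letting $\epsilon\to0$ along a sequence finishes the proof.
\end{proof}

The condition $R_j\to0$ cannot be dropped. If the radii stay above some $R>0$, no node is ever inserted in a goal that lies within distance $R$ of the root.

\subsection{Convergence Rate}

The speed of the planner is the speed of its clock. Without pruning, the clock can be as small as about $\ln N$ after $N$ iterations. With pruning it grows like a power of $N$.

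\begin{thm}
\label{th:rate}
Under the assumptions of Theorem~\ref{th:opt}, let $R_j=R_0(j+1)^{-\alpha}$ with $0<\alpha<1/n$. Let $\phi$ be an admissible trajectory of bounded variation with positive clearance. For every
\[
0<\chi<\min\Big\{\frac{\alpha}{m+3},\ \frac{1-\alpha n}{m+2}\Big\}
\]
there is a $c>0$ such that, for all sufficiently large $N$,
\[
\Pr\big(D_N>D(\phi)+N^{-\chi}\big)\le\exp(-N^c).
\]
In particular, almost surely $D_N\le D(\phi)+N^{-\chi}$ for all large $N$. The number of active nodes is $O(N^{\alpha n})$.
\end{thm}
\begin{proof}
Choose $\chi'$ strictly between $\chi$ and the displayed minimum, and then $\eta>0$ with $\alpha(1-\eta)>\chi'(m+3)$. Put $h=N^{-\chi'}$, $j_0=\lfloor N/2\rfloor$ and $R=R_{j_0}$. For large $N$ we have $R^{1-\eta}\le h^{m+3}$. By Equation (\ref{e:size}), $\theta(j_0,N)\ge cN^{1-\alpha n}$, and this eventually exceeds any constant multiple of $h^{-(m+2)}$.

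Lemma~\ref{l:track} now gives the probability bound, because $Ch\le N^{-\chi}$ for large $N$. The almost sure statement follows from the Borel--Cantelli lemma, and the bound on the active nodes is Equation (\ref{e:size}).
\end{proof}

The two constraints balance at $\alpha=(m+3)/(n(m+3)+m+2)$, which allows every
\[
\chi<\frac{1}{n(m+3)+m+2}.
\]
Bounded variation covers smooth optimal controls, as assumed in \cite{PKP}, and bang-bang controls with finitely many switches.

For comparison, the failure bound in \cite{PKP} for the unpruned planner has the form $N^{-\rho}$ times a polynomial in $\ln N$, where $\rho$ is the probability of sampling a sufficiently accurate control. That bound becomes useful only when $N$ is exponential in $1/\rho$.

\subsection{Different Sampling Strategies}

Equation (\ref{e:select}) permits any heuristic or learned selection rule whose weights stay within a constant factor of one another. It excludes the RRT-style rule of \cite{PKP,LLB13}, which we call \emph{Voronoi selection}. This rule draws a point uniformly from a fixed convex body $Q\supset\Sfree$ and selects the nearest active state. For Voronoi selection, the analogue of Theorem~\ref{th:opt} is false.

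\begin{thm}
\label{th:voronoi}
Consider Algorithm~\ref{a:main} with Voronoi selection and a deterministic nonincreasing schedule $R_j\to0$.
\begin{itemize}
\item[(i)] If $\sum_jR_j^l=\infty$ for every $l$, the planner is asymptotically optimal for every forward-stable system, under either collision test.
\item[(ii)] There is a Lipschitz problem with $n=m=2$ and $\tau=7$ on which the planner with the exact test has $\lim_jD_j>D^*$ with positive probability whenever $R_j\le(j+1)^{-3}/20$ for all $j$.
\item[(iii)] For every $n$, $\tau$ and $\alpha>1/n$ there is a forward-stable problem in $\mathbb{R}^n$ without obstacles on which $\lim_jD_j>D^*$ almost surely whenever $R_j=O(j^{-\alpha})$.
\end{itemize}
\end{thm}
\begin{proof}
For (i), the Voronoi cell of an active state contains the ball of radius $R_j/2$ around it. Since $Q$ is a convex body, $p_j(v)\ge cR_j^n$.

Fix $\phi$, $h$ and $K$ as in Lemma~\ref{l:track}. Divide the iterations into blocks of length $K$, and restart the tracking at the beginning of each block. Given the past, a block ending at iteration $j$ consists entirely of successes with probability at least $(ch^{m+1}R_j^n)^K$. These bounds have an infinite sum, because the radii are monotone. So almost surely there are arbitrarily late blocks of successes.

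Inside such a block only Equation (\ref{e:success}) is needed. The total error is at most $Ch+CKR$, where $R$ is the radius at the start of the block. Hence $\lim_jD_j\le D(\phi)+Ch$ almost surely, and we conclude as in Theorem~\ref{th:opt}.

The examples for (ii) and (iii) are constructed in Appendix (B).
\end{proof}

By Theorem~\ref{th:opt}, uniform selection is asymptotically optimal on both examples with the same schedules.

\section{Examples}

\paragraph{Friction and contact.}
Let $S$ be closed and convex, with normal cone $N_S$. Let $\Pi:\mathbb{R}^n\to\mathbb{R}$ be convex and let $f$ be Lipschitz. Consider
\begin{equation}
\dot\gamma\in f(\gamma,\phi)-\partial\Pi(\gamma)-N_S(\gamma).
\label{e:incl}
\end{equation}
This inclusion has a unique absolutely continuous solution from each state of $S$. At almost every time, its velocity is the element of least norm of the right side \cite[Chapter III]{Br}. The speed is thus bounded on bounded sets. Since $\partial\Pi+N_S$ is monotone, two solutions satisfy
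\[
\tfrac12\tfrac{d}{dt}|\gamma-\gamma'|^2\le L|\gamma-\gamma'|^2+L|\gamma-\gamma'|\,|\phi-\phi'|,
\]
which gives Equation (\ref{e:forward}). So the system is forward stable.

The term $\partial\Pi$ models Coulomb friction with a constant normal load, as well as non-Lipschitz damping. The term $N_S$ models saturation and first-order sliding along walls. For a single mass with velocity $\dot y\in u-\operatorname{sgn}(y)$, every control with $|u|<1$ sends a whole interval of velocities to $0$ in finite time. Equation (\ref{e:backward}) then fails for every $L$, and the short argument for setting (A) is unavailable. Theorems~\ref{th:opt} and~\ref{th:rate} still apply, through setting (B).

\paragraph{The effect of pruning.}
Let $S=\Sfree=[0,3]$, $U=[0,2]$, $x_0=0$ and $\Sgoal=(1,3]$. Take $\dot\gamma=\min\{1,3-\gamma\}$ and $g(x,u)=|u-x|$. The trajectory $\phi(t)=t$ on $[0,3/2]$ has positive clearance and cost 0.

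An edge that covers a length $\ell$ of $[0,1]$ costs at least $\ell^2/4$. Hence a solution with $K$ edges costs at least $1/(4K)$. Under uniform selection without pruning, the tree is a random recursive tree, whose height is almost surely $(e+o(1))\ln N$ \cite{Pi}. So almost surely $D_N\ge c/\ln N$ for large $N$. With greedy pruning and $\alpha=4/7$, Theorem~\ref{th:rate} gives $D_N\le N^{-1/7+o(1)}$ almost surely. Pruning thus reduces the number of iterations needed for accuracy $\epsilon$ from exponential to polynomial in $1/\epsilon$.

\section{Summary and Discussion}

Under nearly uniform node selection, greedy pruning needs neither witnesses nor a tuned schedule. In settings (A) and (B) it is asymptotically optimal as soon as the radius decreases to zero. For the power-law schedules of Theorem~\ref{th:rate} it converges polynomially against reference controls of bounded variation. The reason is that a region can be emptied quickly only if many more regions are emptied too.

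Three questions remain. First, we have no matching lower bound for Theorem~\ref{th:rate}, and we do not claim that its exponent improves on what other planners can achieve. Second, for forward-stable systems among obstacles we do not know whether the random margin is necessary; it is used only for Lemma~\ref{l:kernel}. Flows that are merely H\"older or are discontinuous, as with rigid impacts or static friction, also lie outside the analysis. Third, Theorem~\ref{th:voronoi} does not settle Voronoi selection for $R_j\asymp j^{-\alpha}$ with $0<\alpha\le1/n$.

\section*{Appendix A: Concentration of the Number of Arrivals}

We prove Equation (\ref{e:good}). The first $j\ge j_0$ with $R_j\le r$ is a stopping time, and epoch $r$ begins there if it is nonempty. Fix the offsets of $a\le a'<b$ from this time, the rank by age of a node $v\in\M_a$, and an integer $l$. The set $A=B(v,lr)$ is then determined by the history before iteration $a$. We take $A=\emptyset$ if there is no such node.

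For $j\ge a$, let $I_j$ indicate an arrival in $A$. Given the past, $I_j$ is a Bernoulli variable with mean $\lambda_j(A)$. Its conditional expectations therefore satisfy
\[
\mathbb{E}\,e^{I_j}=1+(e-1)\lambda_j(A)\le e^{2\lambda_j(A)},\qquad
\mathbb{E}\,e^{-I_j}=1-(1-e^{-1})\lambda_j(A)\le e^{-\lambda_j(A)/2}.
\]
Write $\mathcal N$ and $\mu$ for $\mathcal N(A;a',b)$ and $\mu(A;a',b)$. By successive conditioning, both $e^{\mathcal N-2\mu}$ and $e^{\mu/2-\mathcal N}$ have expectation at most 1. By Markov's inequality, each inequality in Equation (\ref{e:conc}) fails with probability at most $e^{-H}$.

The event $\mathcal E_r$ involves at most $Cr^{-3n-6}$ triples of offsets, $Cr^{-n}$ ranks and $1/r$ radii. So it fails with probability at most $Cr^{-4n-7}\exp(-\lfloor r^{-\beta}\rfloor)$. For small $R$, the sum of these bounds over $r=R,R/2,\dots$ is at most $\exp(-R^{-\beta/2})$.

\section*{Appendix B: Failure of Voronoi Selection}

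Like the non-optimality proof for RRT in \cite{KF}, both examples look at the edges that leave the root. They use $U=[-1,1]^n$ and an actuator with a dead zone,
\[
\psi(u)=4\max\{|u|-\tfrac12,0\}\,u/|u|,\qquad\psi(0)=0.
\]
The map $\psi$ is Lipschitz, and its range contains the ball of radius 2. The running cost is $g(x,u)=|u-u^*|$, where the constant control $u^*$ reaches the goal with positive clearance. Thus $D^*=0$.

Almost surely every edge has positive cost. If the root is selected only finitely often, it follows that $\lim_jD_j>0$. By the conditional Borel--Cantelli lemma, it is enough to show that the volumes of the root's Voronoi cells in $Q$ have a finite sum. We will use that a sample within distance $\epsilon$ of an active state selects a state within $2\epsilon$ of that state.

\paragraph{Proof of Theorem~\ref{th:voronoi}(ii).}
Let $S=\mathbb{R}^2$ and $\dot\gamma=J\gamma+\psi(\phi)$, where $J$ is the counterclockwise rotation by $\pi/2$. Let $x_0=(1,0)$ and $\tau=7$. The free space is the union of the unit circle and the discs of radius $1/4$ around $x_0$ and $(-2,0)$. The second disc is unreachable. It is included so that the proof also works when samples are drawn from $\Sfree$, as in \cite{PKP}. Take $u^*=0$, and let the goal be the disc of radius $0.05$ around $(\cos0.1,\sin0.1)$.

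With positive probability, the first iteration creates a node within $1/10$ of $(-1,0)$. We condition on this event. Since $\sum_jR_j<1/10$, by (F2) there is always an active state within $1/5$ of $(-1,0)$. In each later iteration, given the past, two kinds of arrival are possible.
\begin{itemize}
\item A sample in the second disc selects a state on the circle, and a control in the dead zone keeps the path on the circle. Since $\tau>2\pi$, any given arc of length $\rho$ receives an arrival with probability at least $c\rho$.
\item A sample within $0.01$ of $x_0$ selects a state within $0.02$ of $x_0$. With $y=\gamma-x_0$, the path is
\[
y(t)=e^{Jt}y(0)+\Big(\int_0^te^{Js}ds\Big)\big(\psi(u)+Jx_0\big),
\]
and the integral is $2\sin(t/2)$ times a rotation. For each $\Delta\in[1,2]$, every point within $0.01$ of $x_0$ is therefore reached by a control with $|\psi(u)+Jx_0|\le0.04$. The path of such a control has $|y|\le0.1$ and is free. The end point is a Lipschitz function of $u$. Hence any given disc of radius $\rho'$ within $0.01$ of $x_0$ receives an arrival with probability at least $c\rho'^2$.
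\end{itemize}

Put $\rho=j^{-0.9}$ and $\rho'=j^{-0.2}$. Consider the two arcs with angles in $\pm[\rho,2\rho]$ and the two discs of radius $\rho'/4$ around $x_0\pm(\rho',0)$. Each of the four receives an arrival during $[j/2,j)$, except with probability at most $4\exp(-cj^{0.1})$. So almost surely this happens for all large $j$. By (F1) and (F2), $\M_j$ then has a state within $\sum_{i\ge j/2}R_i=O(j^{-2})$ of each of these four arrivals.

Let $x_0+y\in Q$ be in the Voronoi cell of the root. Then $y\cdot z\le|z|^2/2$ for every active state $x_0+z$. The states near the arcs have $z=(0,\pm\varrho_\pm)+O(\rho^2)$ with $\varrho_\pm\in[\rho,2\rho]$, which forces $|y_2|=O(\rho)$. The states near the discs then force $|y_1|=O(\rho')$. The cell has area $O(j^{-1.1})$, and these areas are summable. \qed

\paragraph{Proof of Theorem~\ref{th:voronoi}(iii).}
Choose, in this order,
\[
\tfrac1n<\alpha'<\alpha,\qquad 0<\chi<\min\{\alpha-\alpha',1\},\qquad 0<\nu<\min\{\tfrac12,\chi/\alpha'\}.
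\]
Let $\dot\gamma=\psi(\phi)-|\gamma|^{-\nu}\gamma$ and $x_0=0$. Let $S=\Sfree$ be a ball around $0$ that is large enough to be invariant. This is an instance of Equation (\ref{e:incl}) with $\Pi(x)=|x|^{2-\nu}/(2-\nu)$.

Let $\mathbf e$ be one of the $2n$ signed coordinate vectors. The control $u=\mathbf e$ drives the state from $0$ along the ray through $\mathbf e$. Fix a small $\ell>0$ such that $\ell\mathbf e$ is reached in time less than $\tau$ and $(2\ell)^\nu/\nu<\tau$. Take $u^*$ to be the first coordinate vector, and let the goal be the ball of radius $\ell/2$ around $\ell u^*$.

Put $\epsilon=1/(40\sqrt n)$, and consider two consecutive late iterations. With probability at least $c$, the first selects a state near $0$ and produces an arrival within $\epsilon\ell$ of $\ell\mathbf e$. This follows from (F3) and forward stability. By (F1), an active state then lies within $2\epsilon\ell$ of $\ell\mathbf e$.

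With probability at least $c$, the second iteration then selects a state within $4\epsilon\ell$ of $\ell\mathbf e$ and draws a control in the dead zone. The resulting path is radial, and $|\gamma|^\nu$ decreases at rate $\nu$. For small $\rho$, it spends time $c\rho^\nu$ at distances in $[\rho,(1+\epsilon)\rho]$ from $0$, all before time $\tau$. Given the past, the pair of iterations therefore produces an arrival within $10\epsilon\rho=\rho/(4\sqrt n)$ of $\rho\mathbf e$ with probability at least $c\rho^\nu$.

Take $\rho=j^{-\alpha'}$ and consider the $\lfloor j^\chi\rfloor$ iterations before $j$. They contain such an arrival for every $\mathbf e$, except with probability at most $2n\exp(-cj^{\chi-\alpha'\nu})$. So almost surely they do for all large $j$. The radii of these iterations sum to $O(j^{\chi-\alpha})=o(\rho)$. By (F1) and (F2), for every $\mathbf e$ the set $\M_j$ has a state $z$ within $\rho/(2\sqrt n)$ of $\rho\mathbf e$.

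Let $y$ be in the Voronoi cell of the root, and choose $\mathbf e$ with $y\cdot\mathbf e\ge|y|/\sqrt n$. The corresponding state $z$ satisfies
\[
\frac{\rho|y|}{2\sqrt n}\le y\cdot z\le\frac{|z|^2}{2}\le2\rho^2 .
\]
Thus $|y|\le4\sqrt n\,\rho$. The cell has volume $O(j^{-\alpha'n})$, and these volumes are summable because $\alpha'n>1$. \qed

\end{document}
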